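# Sign-SZPO Revisited: A Short Convergence Proof for Preference-based Reinforcement Learning with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

`Sign-SZPO`, an algorithm of Zhang and Ying, optimizes a policy from pairwise preferences without knowing the link function that generates them. Its convergence proof compares a majority vote with the exact sign of a value difference, and bounds the two resulting terms by separate case analyses. This paper proves the same theorem without that comparison, with explicit constants and no additional assumption. The proof rests on one lemma with two cases, one of them trivial, and uses only the mean and variance of the vote count. Its other ingredients are Taylor's inequality, two Gaussian moments and a telescoping sum.

## 1 Introduction

Reinforcement learning (RL) ordinarily requires a numerical reward, which can be hard to specify. Preference-based RL asks an evaluator to compare trajectories instead. The answers are used either to fit a reward model (Christiano et al., 2017) or to update the policy directly (Rafailov et al., 2023; Zhang and Ying, 2025a).

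**Link Function.** These methods suppose that a known function, usually the logistic function of Bradley and Terry (1952), converts a difference of returns into a preference probability. Zhang and Ying (2025b) showed that this knowledge is unnecessary. Their algorithm `Sign-SZPO` perturbs the policy at random and lets a majority vote decide whether to move along the perturbation or against it.

Their analysis first treats an ideal algorithm that sees the exact sign of the value difference, and then bounds the cost of replacing this sign by the vote. Later analyses of related methods keep that division (Wang et al., 2026; El Bakkali El Kadi et al., 2026). This suggests a question:

> *Can the progress of the majority vote be bounded directly, without analyzing the ideal algorithm at all?*

We show that it can, and that most of the proof then disappears.

### 1.1 Our Contributions

We give a short, self-contained proof of Theorem 1 of Zhang and Ying (2025b). That theorem bounds the expected gradient norm at the output of `Sign-SZPO` by

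$$
\widetilde{\mathcal O}\left(\sqrt{\frac{Hd}{T}}+\frac1\mu\left(\varsigma^{-1}\Big(\sqrt{2/N}\Big)+\varepsilon_D^*\right)+\mu d\right).
$$

Here $H$ is the horizon, $d$ the parameter dimension, $T$ the number of iterations, $N$ the number of votes per iteration and $\mu$ the perturbation distance. The function $\varsigma$ is the centered link function, and $\varepsilon_D^*$ is the value gap above which batches of size $D$ are informative.

The whole proof is in Appendix D. A single threshold absorbs the Taylor remainder, the distinguishability and the voting noise, and no tail bound is needed. We also recover the tuned rate (Corollary 1) and observe that $\varepsilon_D^*=\mathcal O(1/D)$ for a fixed horizon and smooth link (Proposition 1). Neither result is used to prove the theorem.

## 2 Preliminaries

The model is that of Zhang and Ying (2025b). We write $\|\cdot\|$ for the Euclidean norm. The value of $\operatorname{sign}[0]$ may be any fixed number in $[-1,1]$.

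**Episodic RL.** A policy $\pi$ in a Markov decision process of horizon $H$ generates a random trajectory $\tau$ with return $r(\tau)\in[0,H]$. Its value is $V(\pi)=\mathbb E_{\tau\sim\pi}[r(\tau)]\in[0,H]$. The state and action spaces are arbitrary.

**Policy Parameterization.** Policies $\pi_\theta$ are indexed by $\theta\in\mathbb R^d$, and we abbreviate $V(\pi_\theta)$ to $V(\theta)$.

**Preference Feedback.** Let $\bar r(\mathcal D)$ be the average return of a batch $\mathcal D$ of $D$ trajectories. When shown two batches, the oracle uses fresh randomness to return a bit $o$ with

$$
\mathbb P(o=1\mid \mathcal D_0,\mathcal D_1)=\sigma\big(\bar r(\mathcal D_1)-\bar r(\mathcal D_0)\big). \tag{1}
$$

The link function $\sigma:[-H,H]\to[0,1]$ is unknown to the agent. Its deviation function is $\varsigma=\sigma-\frac12$.

**Assumption 1.** *The function $\varsigma$ is odd and strictly increasing.*

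## 3 Sign Stochastic Zeroth-Order Policy Optimization

**Algorithm 1** (`Sign-SZPO`; Zhang and Ying, 2025b). Fix an initial parameter $\theta_1$, a perturbation distance $\mu>0$ and learning rates $\alpha_t>0$. For $t=1,\dots,T$:

1. Draw $v_t\sim\mathcal N(0,I_d)$ independently of the past.
2. For $n=1,\dots,N$, draw fresh batches $\mathcal D_0\sim\pi_{\theta_t}$ and $\mathcal D_1\sim\pi_{\theta_t+\mu v_t}$ of $D$ independent trajectories each. Record the oracle's answer $o_{t,n}$.
3. Compute the tally, the vote and the next parameter:

$$
Y_t=\frac1N\sum_{n=1}^N\Big(o_{t,n}-\frac12\Big),\qquad S_t=\operatorname{sign}[Y_t],\qquad \theta_{t+1}=\theta_t+\alpha_tS_tv_t .
$$

The output is $\theta_R$, where $R$ is independent of the run and $\mathbb P(R=t)=\alpha_t/\sum_{i=1}^T\alpha_i$.

## 4 Main Results

We first give the remaining hypotheses and then state the convergence rate.

### 4.1 Definitions and Assumptions

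**Assumption 2.** *The gradient $\nabla V$ is $L$-Lipschitz on $\mathbb R^d$.*

**Definition 1** (Distinguishability). *Let $\varepsilon_D^*$ be the infimum of the numbers $\varepsilon\ge0$ such that all policies with $V(\pi_1)-V(\pi_0)\ge\varepsilon$ satisfy*

$$
\mathbb E_{\mathcal D_0\sim\pi_0,\,\mathcal D_1\sim\pi_1}\Big[\varsigma\big(\bar r(\mathcal D_1)-\bar r(\mathcal D_0)\big)\Big]\ \ge\ \frac12\,\varsigma\Big(\frac{V(\pi_1)-V(\pi_0)}2\Big). \tag{2}
$$

The original definition says "maximum". Any number above an admissible $\varepsilon$ is also admissible, so the infimum is the intended reading, and it is the one used in the original proofs. We need only that (2) holds whenever the value gap strictly exceeds $\varepsilon_D^*$.

The last assumption of Zhang and Ying (2025b) enters only in Proposition 1 and Corollary 1.

**Assumption 3.** *The derivative $\sigma'$ is $L$-Lipschitz on $[-H,H]$, and $\sigma'(0)>0$.*

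**Proposition 1.** *Under Assumptions 1 and 3, if $D\ge L^2H^2/\sigma'(0)^2$, then*

$$
\varepsilon_D^*\le \frac{LH^2}{\sigma'(0)\,D}\le\frac H{\sqrt D}.
$$

In this range of $D$, the first inequality sharpens the bound $\widetilde{\mathcal O}(H/\sqrt D)$ of Zhang and Ying (2025b). The proof is in Appendix C.

### 4.2 Convergence Rate

As the original statement implicitly requires, we take $N$ large enough for $\varsigma^{-1}(\sqrt{2/N})$ to be defined. Put

$$
\delta=\max\Big\{\varepsilon_D^*,\ 2\varsigma^{-1}\big(\sqrt{2/N}\big)\Big\}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\mu>0$ and all positive learning rates,*

$$
\sqrt{\frac2\pi}\;\mathbb E\|\nabla V(\theta_R)\|\ \le\ \frac{4H+2Ld\sum_{t=1}^T\alpha_t^2}{\sum_{t=1}^T\alpha_t}+\frac{5\delta}{\mu}+\frac{5L\mu d}{2}. \tag{3}
$$

*In particular, if $\alpha_t=\Theta(\sqrt{H/(dt)})$, then*

$$
\mathbb E\|\nabla V(\theta_R)\|=\mathcal O\left(\sqrt{\frac{Hd}{T}}\,\log(2T)+\frac1\mu\left(\varsigma^{-1}\Big(\sqrt{2/N}\Big)+\varepsilon_D^*\right)+\mu d\right), \tag{4}
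$$

*with a constant that depends only on $L$ and the constants in the learning rates.*

The bound (4) is Theorem 1 of Zhang and Ying (2025b), with the logarithm from their proof written out. We prove it in Appendix D.

**Choice of Perturbation.** Balancing the last two terms of (3) gives their tuned rate, as shown in Appendix E.

**Corollary 1.** *In Theorem 1, take $\alpha_t=\Theta(\sqrt{H/(dt)})$ and $\mu^2=\Theta(\delta/d)$. Then $\mathbb E\|\nabla V(\theta_R)\|=\sqrt d\cdot\widetilde{\mathcal O}(\sqrt{H/T}+\sqrt\delta)$. If also Assumption 3 holds and $N\ge 8L^2/\sigma'(0)^4$, then*

$$
\mathbb E\|\nabla V(\theta_R)\|=\sqrt d\cdot\widetilde{\mathcal O}\left(\sqrt{\frac HT}+\frac1{\sqrt{\sigma'(0)}\,N^{1/4}}+\sqrt{\varepsilon_D^*}\right).
$$

**Proof Roadmap.** To first order, iteration $t$ gains $\alpha_tS_tw_t$, where $w_t=\langle\nabla V(\theta_t),v_t\rangle$. Suppose that $\mu|w_t|$ exceeds $\delta$ plus the bound on the Taylor remainder. Then the mean of the tally has the sign of $w_t$ and is at least $\sqrt2$ standard deviations from zero. The identity $S_tY_t=|Y_t|$ turns this into an expected gain of at least $\alpha_t|w_t|/4$. Otherwise $w_t$ is so small that even a wrong vote costs little. Summing over $t$ proves the theorem.

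## 5 Conclusion

The convergence of `Sign-SZPO` follows from one inequality for the majority vote, valid for each fixed perturbation. The vote needs only a constant advantage on large value gaps, and its mean and variance already guarantee this.

## Appendix A: Related Works

**Preference-Based RL with an Unknown Link Function.** The model, the algorithm and the rate (4) are due to Zhang and Ying (2025b). We keep their use of $V$ as a Lyapunov function and their idea of distinguishing large and small values of $|w_t|$. The closest later work that we know is Wang et al. (2026), which treats a federated variant with Rademacher perturbations. It again has one lemma for the exact sign and another for the error of the vote.

**Random Search with Comparisons.** Obtaining a drift from $\mathbb E|\langle\nabla V,v\rangle|$ appears in Bergou et al. (2020), and returning a randomly chosen iterate appears in Ghadimi and Lan (2013).

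Chayti et al. (2025) give a concise descent bound for a sign update with symmetric probes, whose radius equals the step size. Its error term is the mean absolute error of a numerical estimate of the value difference, which an unknown link does not directly supply.

El Bakkali El Kadi et al. (2026) analyze an accept-or-stay method under two oracles. One has a uniform advantage, and the other reports confidence scores. For the second they combine an exact-comparison term, a ranking-error term, an exponential tail bound and a split on the gap. Both oracles favor the better point on average, whereas here the preference may be reversed below $\varepsilon_D^*$.

**Signed and Normalized Gradient Methods.** Our lemma adapts ideas from first-order optimization. Bernstein et al. (2018) control sign errors, including those of majority votes, through second moments, and inequality (8) below is a variant of that technique. Safaryan and Richtárik (2021) base convergence on signs being correct with probability above one half. A two-case argument that yields a fraction of the signal minus a multiple of the error appears in Lemma 2 of Cutkosky and Mehta (2020).

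## Appendix B: Discussions

**Proof Comparison.** Both proofs use Taylor's inequality, the same Gaussian moments and a telescoping sum. They differ in how they bound the gain $S_tw_t$.

| | Zhang and Ying (2025b) | This paper |
|---|---|---|
| Terms to bound | exact sign and error of the vote | the vote |
| Lemmas on the gain | two | one |
| Case distinctions | two three-way splits and one two-way split | one two-way split |
| Control of the vote | Hoeffding's bound, then integration over $v_t$ | mean and variance at fixed $v_t$ |

**The Constant inside $\varsigma^{-1}$.** The familiar estimate $q\operatorname{sign}[Y]\ge|q|-2|Y-q|$ is too weak for our purpose. It would replace the factor $1-1/\sqrt2$ in Appendix D.3 by the negative number $1-\sqrt2$. Enlarging the argument of $\varsigma^{-1}$ to compensate would weaken the theorem, because Assumption 1 gives no uniform bound on $\varsigma^{-1}(2y)/\varsigma^{-1}(y)$. Inequality (8) saves the factor of two by using $\mathbb E|Y|\ge|\mathbb EY|$.

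**Weaker Hypotheses.** Independence of the $N$ answers is used only to bound the variance of $Y_t$, so it suffices that they be pairwise uncorrelated given $(\theta_t,v_t)$. The Gaussian law enters only through (7). Any law with $\mathbb E\|v\|^2=d$ and $\mathbb E|\langle g,v\rangle|\ge\kappa\|g\|$ for all $g$ therefore gives (3) with $\kappa$ in place of $\sqrt{2/\pi}$.

## Appendix C: Proof of Proposition 1

Let $0\le y\le\sigma'(0)^2/(2L)$ and $2y/\sigma'(0)\le x\le H$. Monotonicity and Taylor's inequality (6) at the origin give

$$
\varsigma(x)\ge\varsigma\Big(\frac{2y}{\sigma'(0)}\Big)\ge 2y-\frac{2Ly^2}{\sigma'(0)^2}\ge y. \tag{5}
$$

Take $y=LH^2/(2D)$, which lies in the allowed range by the hypothesis on $D$. Consider two policies with value gap $\Delta\ge 2y/\sigma'(0)$, so that $\varsigma(\Delta)\ge y$. The variable $X=\bar r(\mathcal D_1)-\bar r(\mathcal D_0)$ has mean $\Delta$ and variance at most $H^2/(2D)$. Taylor's inequality at $\Delta$ gives

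$$
\mathbb E[\varsigma(X)]\ge\varsigma(\Delta)-\frac L2\operatorname{Var}X\ge\varsigma(\Delta)-\frac y2\ge\frac12\varsigma(\Delta)\ge\frac12\varsigma\Big(\frac\Delta2\Big).
$$

Hence $\varepsilon_D^*\le2y/\sigma'(0)=LH^2/(\sigma'(0)D)$. The second inequality of the proposition restates the hypothesis on $D$. ∎

## Appendix D: Proof of Theorem 1

### D.1 Fundamental Facts

If $f$ has an $L$-Lipschitz gradient, integrating the gradient along a segment gives Taylor's inequality:

$$
|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\frac L2\|u\|^2. \tag{6}
$$

If $v\sim\mathcal N(0,I_d)$ and $g$ is fixed, then $\langle g,v\rangle\sim\mathcal N(0,\|g\|^2)$, and

$$
\mathbb E\|v\|^2=d,\qquad \mathbb E|\langle g,v\rangle|=\sqrt{2/\pi}\,\|g\|. \tag{7}
$$

All expectations below are finite, since $\|\nabla V(\theta_t)\|\le\|\nabla V(\theta_1)\|+L\sum_{i<t}\alpha_i\|v_i\|$.

### D.2 Proof of Convergence Rate

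Define

$$
w_t=\langle\nabla V(\theta_t),v_t\rangle,\qquad b_t=\frac\delta\mu+\frac{L\mu}2\|v_t\|^2 .
$$

The following lemma is proved in Appendix D.3.

**Lemma 1.** *For every $t$, we have $4\,\mathbb E[S_tw_t\mid\theta_t,v_t]\ge|w_t|-5b_t$.*

By (6) and $|S_t|\le1$,

$$
V(\theta_{t+1})-V(\theta_t)\ge\alpha_tS_tw_t-\frac L2\alpha_t^2\|v_t\|^2 .
$$

Take expectations and apply Lemma 1. Since $v_t$ is independent of $\theta_t$, (7) gives

$$
4\,\mathbb E[V(\theta_{t+1})-V(\theta_t)]\ge\alpha_t\left(\sqrt{\frac2\pi}\,\mathbb E\|\nabla V(\theta_t)\|-\frac{5\delta}\mu-\frac{5L\mu d}2\right)-2Ld\,\alpha_t^2 .
$$

Sum over $t\le T$. The left sides total at most $4H$, and dividing by $\sum_t\alpha_t$ proves (3).

If $\alpha_t=\Theta(\sqrt{H/(dt)})$, then $\sum_t\alpha_t=\Theta(\sqrt{HT/d})$ and $d\sum_t\alpha_t^2=\mathcal O(H\log(2T))$. This proves (4). ∎

### D.3 Proof of Lemma 1

Condition on $(\theta_t,v_t)$, drop the index $t$, and let $q=\mathbb E[Y]$. The tally $Y$ averages $N$ independent variables with values $\pm\frac12$, so $\mathbb E|Y-q|\le\sqrt{\operatorname{Var}Y}\le1/(2\sqrt N)$. Since $SY=|Y|$ and $|S|\le1$,

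$$
q\,\mathbb E[S]=\mathbb E|Y|-\mathbb E[S(Y-q)]\ \ge\ |q|-\frac1{2\sqrt N}. \tag{8}
$$

If $|w|\le b$, then $4w\,\mathbb E[S]\ge-4|w|\ge|w|-5b$, as required.

If $|w|>b$, let $\Delta=V(\theta+\mu v)-V(\theta)$. By (6), $|\Delta-\mu w|\le\mu b-\delta<\mu|w|-\delta$. So $\Delta$ has the sign of $w$, and $|\Delta|>\delta$. By (1), $q=\mathbb E[\varsigma(\bar r(\mathcal D_1)-\bar r(\mathcal D_0))]$. Apply (2) with the better of the two policies as $\pi_1$. As $\varsigma$ is odd and increasing, $q$ also has the sign of $w$, and

$$
|q|\ge\frac12\,\varsigma\Big(\frac{|\Delta|}2\Big)\ge\frac12\sqrt{\frac2N}.
$$

Multiplying (8) by $w/q>0$ gives

$$
w\,\mathbb E[S]\ge|w|\left(1-\frac1{2\sqrt N\,|q|}\right)\ge\Big(1-\frac1{\sqrt2}\Big)|w|\ge\frac{|w|}4 . \qquad ∎
$$

## Appendix E: Proof of Corollary 1

With $\mu^2=\Theta(\delta/d)$, the last two terms of (3) are $\mathcal O(\sqrt{d\delta})$. This proves the first claim.

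For the second, put $y=\sqrt{2/N}$. The condition on $N$ says that $y\le\sigma'(0)^2/(2L)$. Then $\varsigma^{-1}(y)\le2y/\sigma'(0)$: this follows from (5) if the right side is at most $H$, and is trivial otherwise. Therefore

$$
\delta\le\varepsilon_D^*+\frac{4\sqrt2}{\sigma'(0)\sqrt N},
$$

and substituting this in the first claim finishes the proof. ∎

The original proof of the corollary also takes $N$ large, with the threshold written as $8L^2/\sigma'(0)^2$. The fourth power is needed to bound $\varsigma^{-1}$ uniformly in the link and the horizon. Indeed, for small $\eta>0$ the link with derivative $\max\{\sigma'(0)-L|x|,\eta\}$ has $\varsigma(x)\le\sigma'(0)^2/(2L)+\eta x$ for $x\ge0$. If $\sigma'(0)^2/(2L)<y<\frac12$ and $H$ is chosen so that $y\le\varsigma(H)\le\frac12$, then $\varsigma^{-1}(y)\to\infty$ as $\eta\to0$. Theorem 1 does not involve this threshold.
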